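# LIPSCHITZ REGULARITY OF SCALAR MINIMIZERS OF AUTONOMOUS SUPERLINEAR DOUBLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study real-valued local minimizers of

$$J(u)=\int_\Omega L(u(x),\nabla u(x))\,dx,\qquad \Omega\subset R^2 .$$

The Lagrangian is assumed only to be Borel measurable and to lie between two finite functions of $|\nabla u|$, the lower of which is superlinear. We prove that every local minimizer is locally Lipschitz, with an explicit gradient bound in terms of these two functions and the oscillation of $u$. No convexity, continuity, ellipticity or isotropy is required, and the two growth rates need not be related.

This is the counterpart for double integrals of the theorem of Clarke and Vinter on autonomous single integrals. The same statement for triple integrals is false. If, in addition, $L$ is smooth with positive definite Hessian in the gradient variable, then every local minimizer is smooth.

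## 1. Introduction

Let $\Omega$ be an open subset of $R^n$, and consider the functional

$$J(u):=\int_\Omega L(u(x),\nabla u(x))\,dx$$

on real-valued functions $u$. The Lagrangian $L(\tau,\xi)$ is *autonomous*: it does not involve $x$. We abbreviate $L(w,\nabla w)$ to $L[w]$. A function $u\in W^{1,1}_{\rm loc}(\Omega)$ is a *local minimizer* if $L[u]$ is locally summable and

$$\int_K L[u]\,dx\le\int_K L[u+\varphi]\,dx$$

whenever $\varphi\in W^{1,1}(\Omega)$ vanishes outside a compact set $K\subset\Omega$.

When $n=1$, Tonelli's existence hypotheses do not prevent a minimizer of a nonautonomous problem from having unbounded derivative [4, 12]. Clarke and Vinter [9, Corollary 3.1] discovered that autonomy does prevent it, however fast $L$ and its derivatives may grow. Ambrosio, Ascenzi and Buttazzo [3] then allowed discontinuous Lagrangians. Dal Maso and Frankowska [11] removed convexity as well, leaving only Borel measurability, local boundedness and superlinear growth.

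Does autonomy have the same effect on multiple integrals? For $n\ge3$ it does not: Marcellini [22] gave unbounded minimizers for convex superlinear Lagrangians that depend on the gradient alone. The object of this article is to settle the remaining case, $n=2$. We show that the one-dimensional theorem holds there in the generality of [11].

The interior Lipschitz estimates known to us for multiple integrals rest on additional hypotheses of three kinds.

(a) *Conditions on the boundary values.* The Hilbert–Haar theory, and Clarke's one-sided version of it [8], treat convex Lagrangians $L(\xi)$ of arbitrary growth under a slope condition on the data.

(b) *Ellipticity, with a relation between the upper and lower growth rates.* This is the theory of [22] and its successors; see [15] for a recent general version. In the plane, Schäffner [24] treats Lagrangians $L(\xi)$ whose Hessians have $(p,q)$-growth with $q<3p$.

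(c) *Special structure, when $L$ is discontinuous in $\tau$.* For general Lagrangians of $p$-growth, the theory of Giaquinta and Giusti [18] gives Hölder continuity. Lipschitz continuity is a substantial theorem even when $L$ has a single jump. It was proved for the two-phase Dirichlet integral by Alt, Caffarelli and Friedman [2], and for its $p$-growth version by Dipierro and Karakhanyan [14]. Caffarelli, De Silva and Savin [7] treated two different linear operators in the plane. The case of two different powers of $|\nabla u|$ was raised in [10] and recently settled in [26].

For local minimizers of autonomous integrals in the plane, none of these is needed. We impose only the following conditions.

- **(H1)** $L:R\times R^2\to R$ is Borel measurable.
- **(H2)** There is a nondecreasing function $\Theta:[0,\infty)\to[0,\infty)$ such that $L(\tau,\xi)\le\Theta(|\xi|)$ for all $(\tau,\xi)$.
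- **(H3)** There is a convex nondecreasing function $\theta:[0,\infty)\to[0,\infty)$, with $\theta(s)/s\to\infty$ as $s\to\infty$, such that $L(\tau,\xi)\ge\theta(|\xi|)$ for all $(\tau,\xi)$.

Thus the growth rate and the anisotropy of $L(\tau,\cdot)$ may change in a merely measurable way from one level $\tau$ to another. If $u$ is known to be locally bounded, (H2) and (H3) are needed only for $\tau$ in bounded sets.

We close with a description of the method. In one variable the theorem comes from the constancy of the energy $E=\xi\cdot L_\xi-L$. In two variables $E$ is not constant, and we do not try to estimate it along $u$. We estimate it along the solutions of smooth auxiliary problems on a disc, with boundary values constant on each of two semicircles. These solutions are monotone in one direction. That fact, combined with the conservation law due to autonomy, yields a bound on $E$ independent of ellipticity and of the derivatives of the Lagrangian. We then turn the two semicircles through a full revolution. If $u$ were steeper at some point than all these solutions, we would obtain a continuous branch of the argument on the unit circle.

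Several ingredients are borrowed. Comparison with special solutions by counting nodal domains is classical for minimal surfaces (Radó [23], Finn and Osserman [17]). Iwaniec, Kovalev and Onninen [20] derive Lipschitz bounds for planar mappings from a degree argument applied to a family of solutions. We also use the sliding method [5], Hilbert's invariant integral for the translates of a monotone solution (compare [1]), a cell formula of the type in [6], and the semicontinuity argument of [13].

## 2. The Lipschitz theorem

### 2.1. Statement and consequences

Throughout this section $n=2$. We write $B_R(x)$ for an open disc and $\operatorname{osc}$ for essential oscillation.

**THEOREM 2.1.** *Let $L$ satisfy* (H1)–(H3)*, and let $u$ be a local minimizer of $J$ in an open set $\Omega\subset R^2$. Then $u$ is locally Lipschitz in $\Omega$. Moreover, for almost every $x_0\in\Omega$,*

$$\theta(|\nabla u(x_0)|)\le128\,\Theta(\sigma)\Big(1+\frac{|\nabla u(x_0)|}{\sigma}\Big)\tag{2.1}$$

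*whenever $\overline{B_R(x_0)}\subset\Omega$, $\sigma>0$ and $\sigma\ge128R^{-1}\operatorname{osc}_{B_R(x_0)}u$.*

We record three consequences before giving the proof.

**COROLLARY 1.** *Let $L$ be Borel measurable and bounded on bounded sets. Suppose that $L(\tau,\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$, uniformly for $\tau$ in bounded sets. Then every locally bounded local minimizer in a planar open set is locally Lipschitz. Minimality with respect to bounded variations $\varphi$ suffices.*

**PROOF.** Pass to a subdomain in which $u$ takes values in a compact interval $I$. After a constant is added to $L$, (H2) and (H3) hold for $\tau\in I$. Redefine $L(\tau,\xi):=\Theta(|\xi|)$ for $\tau\notin I$. Truncating a competitor to the range $I$ does not increase the new functional. So $u$ is a local minimizer of it, and the theorem applies. $\square$

Once the gradient is locally bounded, the usual necessary conditions hold without growth restrictions on the derivatives of $L$.

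**COROLLARY 2.** *Let $L$ and $u$ be as in Theorem 2.1 or Corollary 1.*

(i) *If $L$ is $C^1$ in $\xi$, with $L_\xi$ bounded on bounded sets, then $\operatorname{div}(u_{x_i}L_\xi[u])=\partial_i(L[u])$ in distributions, for $i=1,2$.*

(ii) *If $L$ is $C^1$, then $\operatorname{div}L_\xi[u]=L_\tau[u]$ in distributions.*

(iii) *If $L$ is $C^\infty$ and $L_{\xi\xi}$ is everywhere positive definite, then $u$ is $C^\infty$.*

**PROOF.** Since $u$ is locally Lipschitz, we may differentiate under the integral sign. Variations of the independent variable give (i), after a change of variables. The variations $u+t\varphi$ give (ii). In case (iii) the equation is uniformly elliptic on compact subsets of $\Omega$, and the classical theory [21, Chapter 4] applies. $\square$

**COROLLARY 3.** *Let $L$ be Borel, with $|\xi|^p\le L(\tau,\xi)\le\Lambda(1+|\xi|^q)$, where $1<p\le q<\infty$. Then a local minimizer in $\Omega\subset R^2$ satisfies, for almost every $x$ and whenever $\overline{B_R(x)}\subset\Omega$,*

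$$|\nabla u(x)|\le C(p,q,\Lambda)\big(1+R^{-1}\operatorname{osc}_{B_R(x)}u\big)^{(q-1)/(p-1)} .$$

Indeed, take $\sigma=128(1+R^{-1}\operatorname{osc}_{B_R(x)}u)$ in (2.1). Then either $|\nabla u(x)|\le\sigma$ or $|\nabla u(x)|^{p-1}\le512\Lambda\sigma^{q-1}$. We shall see in §3 that the exponent is optimal.

### 2.2. Preliminary reductions

We may suppose $\Theta>0$, since a positive constant can be added to $\Theta$ and sent to zero at the end. Two facts about a Sobolev function $w$ will be used freely (see [25]). First, $\nabla w=0$ a.e. on the preimage of a null set. Second, $\nabla(\Gamma\circ w)=\Gamma'(w)\nabla w$ for Lipschitz $\Gamma$, the product being zero where $\nabla w=0$.

Let $u_*(x)$ and $u^*(x)$ be the limits, as $r\downarrow0$, of the essential infimum and supremum of $u$ on $B_r(x)$. They are lower and upper semicontinuous respectively.

**LEMMA 2.1.** *The function $u$ is locally bounded, and the set $N:=\{u_*<u^*\}$ has one-dimensional Hausdorff measure zero. The representative $u=u_*$ is continuous at every point outside $N$, and is differentiable almost everywhere.*

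**PROOF.** Let $\overline{B_{2r}(x)}\subset\Omega$. Choose a concentric disc $B$, of radius between $r$ and $2r$, on whose boundary the trace of $u$ is continuous with oscillation at most $r^{-1}\int_{B_{2r}(x)}|\nabla u|$. Let $t_0$ be the maximum of this trace. For $t\ge t_0$, put $A_t:=B\cap\{u>t\}$.

Comparison with $\min(u,t)$ in $B$ gives $\int_{A_t}\theta(|\nabla u|)\le\Theta(0)|A_t|$, whence $\int_{A_t}|\nabla u|\le C|A_t|$. By the inequalities of Hölder and Sobolev,

$$y(t):=\int_B(u-t)_+\,dx\le C|A_t|^{3/2}=C(-y'(t))^{3/2}\quad\text{for a.e. }t\ge t_0 .$$

Thus $(y^{1/3})'\le-1/C$ as long as $y>0$. Also $y(t_0)\le Cr^3$. It follows that $u\le t_0+Cr$ in $B$. The same argument from below gives

$$\operatorname{osc}_{B_r(x)}u\le r^{-1}\int_{B_{2r}(x)}|\nabla u|\,dx+Cr .$$

The right side tends to zero with $r$ for all $x$ outside a set of one-dimensional measure zero [16, §2.4.3]. It is $O(r)$ at Lebesgue points of $\nabla u$, so Stepanov's theorem gives the last assertion. $\square$

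We use this representative from now on. The next lemma replaces $L$ by a convex Lagrangian. For a bounded open set $U$ and a Lipschitz function $v$ on $U$, define

$$\mu(v;U):=\inf\Big\{\int_UL[v+\varphi]\,dx:\ \varphi\in W^{1,1}_0(U)\Big\}.$$

**LEMMA 2.2.** *There is a Borel function $f$ on $R\times R^2$, with $\theta(|\xi|)\le f(\tau,\xi)\le\Theta(|\xi|)$, such that:*

(a) $\mu(v;U)\le\int_Uf[v]\,dx$ *for all $U$ and $v$ as above;*

(b) $f[u]\le L[u]$ *a.e. in $\Omega$;*

(c) $f(\cdot,0)$ *is lower semicontinuous, and $f(\tau,\cdot)$ is convex for almost every $\tau$.*

**PROOF.** With $\ell(x)=\tau+\xi\cdot x$ and $B_\varepsilon=B_\varepsilon(0)$,$$f_\varepsilon(\tau,\xi):=\mu(\ell;B_\varepsilon)/|B_\varepsilon|,\qquad f:=\liminf_{\varepsilon\downarrow0}f_\varepsilon .$$

The bounds on $f$ follow from Jensen's inequality and from the choice $\varphi=0$.

Let $0<\eta\le1$ and $B'=B_{(1+\eta)\varepsilon}$. Suppose that $|\xi|\le\rho$, and that $v$ is $\rho$-Lipschitz with $|v-\ell|\le\eta\varepsilon$ on $B'$. Linear interpolation between $\ell$ and $v$ across $B'\setminus B_\varepsilon$ has gradient at most $\rho+1$. Hence

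$$\mu(v;B')/|B'|\le f_\varepsilon(\tau,\xi)+3\eta\,\Theta(\rho+1).\tag{2.2}$$

Taking $v$ affine, we see that $\inf_{\varepsilon<\varepsilon_0}f_\varepsilon$ is upper semicontinuous for each $\varepsilon_0$, so that $f$ is Borel. The choice $v=\tau+\xi'\cdot x$, $\eta=2|\xi-\xi'|$ shows that $f$ is locally Lipschitz in $\xi$, uniformly in $\tau$.

For (a), let $x\in U$ be a point of differentiability of $v$ and a Lebesgue point of $f[v]$. By (2.2), there are arbitrarily small discs $B$ centred at $x$ such that

$$\mu(v;B)\le\int_Bf[v]\,dx+C\eta|B| ,$$

where $C$ depends only on $\Theta$ and the Lipschitz constant of $v$. By Vitali's theorem, finitely many disjoint such discs cover $U$ up to a set of measure $\eta$. On the remainder $L[v]$ is bounded. Letting $\eta\downarrow0$ gives (a).

For (b), let $x$ be a point of differentiability of $u$ and a Lebesgue point of $L[u]$. Let $\ell$ be the affine function tangent to $u$ at $x$. On $B_\varepsilon(x)$, truncate $u(y)$ so that it lies between $\ell(y)\pm(\varepsilon-|y-x|)$. The result has boundary values $\ell$. It differs from $u$ only on a set of measure $o(\varepsilon^2)$, and there its gradient is at most $|\nabla u(x)|+1$. This proves (b).

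For (c), apply (a) on $B_\varepsilon$ to the function which equals $\tau'$ on $B_{\varepsilon-|\tau'-\tau|}$ and passes with unit slope to the boundary value $\tau$. We get

$$f_\varepsilon(\tau,0)\le f(\tau',0)+2\Theta(1)|\tau'-\tau|/\varepsilon .$$

Letting $\tau'\to\tau$ and then $\varepsilon\downarrow0$ proves the semicontinuity.

Now let $\tau$ be a Lebesgue point of $f(\cdot,\zeta)$ for every rational $\zeta$. For each $\rho$, the function

$$t\mapsto\sup_{|\zeta|\le\rho}|f(\tau+\varepsilon t,\zeta)-f(\tau,\zeta)|$$

then tends to zero in measure on bounded intervals as $\varepsilon\downarrow0$. Let $w$ be Lipschitz on $B_1$, with boundary values $\xi\cdot x$ and with $\nabla w\ne0$ a.e. The image of Lebesgue measure under $w$ is absolutely continuous. So (a), applied to $\tau+\varepsilon w(x/\varepsilon)$, yields

$$f(\tau,\xi)\le\lim_{\varepsilon\downarrow0}\frac1\pi\int_{B_1}f(\tau+\varepsilon w,\nabla w)\,dx=\frac1\pi\int_{B_1}f(\tau,\nabla w)\,dx .$$

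The restriction $\nabla w\ne0$ is removed by adding to $w$ a small linear function, chosen outside a countable set. Thus $f(\tau,\cdot)$ is quasiconvex, and in the scalar case this means convex. $\square$

### 2.3. The auxiliary Lagrangians

Fix a point $x_0$ at which $u$ is differentiable and which is a Lebesgue point of $\nabla u$. Fix $R$ and $\sigma$ as in the theorem. It suffices to prove (2.1) at $x_0$: since $u$ is locally bounded and $\theta$ is superlinear, the Lipschitz property follows.

Let $a_0$ and $b_0$ be the essential infimum and supremum of $u$ on $B_R(x_0)$. We may assume $a_0<b_0$. Put

$$a:=a_0-\tfrac12(b_0-a_0),\qquad b:=b_0+\tfrac12(b_0-a_0),\qquad c:=\Theta(0).$$

Call a nonnegative function $F\in C^\infty(R\times R^2)$ *regular* if $F_\tau$ vanishes for $\tau$ outside a compact subinterval of $(a,b)$ and if, for some positive constants $\lambda$ and $\Lambda$,

$$\lambda I\le F_{\xi\xi}\le\Lambda I,\qquad|F_{\tau\xi}|\le\Lambda,\qquad|F_\tau|+|F_\xi|\le\Lambda(1+|\xi|).$$

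**PROPOSITION 2.1.** *There are regular Lagrangians $L_j$ with the following properties.*

(a) *Given $s>0$, for all large $j$ we have $\theta(|\xi|)\le L_j(\tau,\xi)\le5\Theta(2s)$ whenever $|\xi|\le s$.*

(b) $\limsup_jL_j[u]\le L[u]+c$ *a.e. in $B_R(x_0)$.*

(c) *Suppose that the functions $w_j$ have a common Lipschitz constant and converge uniformly on a bounded open set $U$ to $w$, where $a_0\le w\le b_0$. Then*

$$\liminf_j\int_UL_j[w_j]\,dx\ge\int_U(f[w]+c)\,dx .$$

**PROOF.** Let $W(\tau):=f(\tau,0)$ on $[a_0,b_0]$, and $W(\tau):=c$ elsewhere. Then $W$ is lower semicontinuous and $0\le W\le c$. Let $T$ be a Borel null set outside which $f(\tau,\cdot)$ is convex. Put

$$g(\tau,\xi):=\begin{cases}f(\tau,\xi),&\tau\in[a_0,b_0]\setminus T,\\ W(\tau)+\theta(|\xi|)-\theta(0),&\text{otherwise.}\end{cases}$$

Then $g$ is convex in $\xi$, $g(\tau,0)=W(\tau)$, and $\theta(|\xi|)\le g\le2\Theta(|\xi|)$. In particular $g$ is locally Lipschitz in $\xi$, uniformly in $\tau$. Also $g[w]=f[w]$ a.e. for every Sobolev function $w$ with values in $[a_0,b_0]$.

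The function $g_j(\tau,\xi):=\inf_\zeta\{g(\tau,\zeta)+j|\xi-\zeta|\}$ is convex and $j$-Lipschitz in $\xi$. For $\xi$ in any bounded set, it equals $g$ once $j$ is large.

Choose smooth functions $W_j$ within $1/j$ of $\inf_{\tau'}\{W(\tau')+j|\tau-\tau'|\}$, with values in $[0,c]$, and equal to $c$ outside neighbourhoods shrinking to $[a_0,b_0]$. Then $W_j\le W+1/j$, and $\liminf W_j(\tau_j)\ge W(\tau)$ whenever $\tau_j\to\tau$.

Let $\kappa_j(\tau,\xi)$ be a product of even nonnegative mollifiers of radius $1/j$, and set

$$L_j:=c+W_j(\tau)+\kappa_j*(g_j-W)+|\xi|^2/j .$$

This is regular for all large $j$, and we discard the other indices. The lower bound in (a) follows from Jensen's inequality and $W\le c$. The upper bound follows from $L_j\le2c+2\Theta(s+1/j)+s^2/j$.

We turn to (b). At almost every point where $\nabla u\ne0$, the value of $u$ is a Lebesgue point of $(g-W)(\cdot,\zeta)$ for all rational $\zeta$. At such a point the mollified term converges to $g[u]-W(u)$. Where $\nabla u=0$, that term is $O(1/j)$. Hence $\limsup L_j[u]\le g[u]+c$ a.e., and Lemma 2.2(b) applies.

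It remains to prove (c). For each rational $\zeta$ choose a bounded Borel selection $\gamma_\zeta(\tau)$ of the subdifferential of $g(\tau,\cdot)$ at $\zeta$. For rational $h\ge0$, let $\gamma_{\zeta,h}(\tau):=\gamma_\zeta(\tau)$ if

$$\gamma_\zeta(\tau)\cdot\zeta-g(\tau,\zeta)+W(\tau)\le h,$$

and let $\gamma_{\zeta,h}(\tau):=\gamma_0(\tau)$ otherwise. Then

$$g(\tau,\xi)-W(\tau)=\sup_{\zeta,h}\{\gamma_{\zeta,h}(\tau)\cdot\xi-h\}.\tag{2.3}$$

Pass to a subsequence which realizes the lower limit in (c), and along which the bounded functions $L_j[w_j]$ have a weak* limit $\chi$ in $L^\infty(U)$. Fix $\zeta$ and $h$. Let $\Gamma$ be a primitive of $\gamma_{\zeta,h}$, and $\Gamma_j$ its mollification. For large $j$, the corresponding affine function in (2.3) lies below $g_j-W$. Therefore

$$L_j[w_j]\ge c+W_j(w_j)+\operatorname{div}\Gamma_j(w_j)-h .$$

The divergences are uniformly bounded, and $\Gamma_j(w_j)\to\Gamma(w)$ uniformly. So they converge weak* to $\gamma_{\zeta,h}(w)\cdot\nabla w$. With Fatou's lemma we obtain

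$$\chi\ge c+W(w)+\gamma_{\zeta,h}(w)\cdot\nabla w-h\quad\text{a.e.}$$

By (2.3), $\chi\ge c+g[w]$ a.e. $\square$

### 2.4. The comparison solutions

In this subsection $F$ is any regular Lagrangian. Its Euler–Lagrange equation is

$$\operatorname{div}F_\xi(v,\nabla v)=F_\tau(v,\nabla v).\tag{2.4}$$

We use the following classical facts [21, Chapters 3 and 4].

- The Dirichlet problem for (2.4) on a disc, with smooth data, has a solution smooth up to the boundary.
- Near any point of the closed disc, the derivatives of a solution are bounded in terms of $F$, $\sup|v|$, and the boundary data near that point.
- Two ordered solutions in a domain coincide if they touch at an interior point.

Let $D=B_r(0)$, and let $\partial^+D$ and $\partial^-D$ be its upper and lower open boundary semicircles. Write $D^*=D\cup\partial^+D\cup\partial^-D$. The two omitted points $(\pm r,0)$ will be called the *tips*.

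**LEMMA 2.3.** *There is exactly one solution $v\in C^\infty(D^*)$ of* (2.4) *such that*

$$a\le v\le b,\qquad v=a\ \text{ on }\partial^-D,\qquad v=b\ \text{ on }\partial^+D .$$

*It satisfies $v_{x_2}>0$ in $D$. If $F$ is replaced by $F(\tau,O\xi)$, where $O$ is a rotation, then $v$ depends continuously on $O$, locally uniformly in $D^*$.*

**PROOF.** Solve (2.4) with smooth data which take values in $[a,b]$ and agree with the stated data outside small neighbourhoods of the tips. Near the levels $a$ and $b$, and beyond them, (2.4) has no lower order terms. So these solutions take values in $[a,b]$. As the neighbourhoods shrink, the local estimates give a subsequence converging to a solution $v$ of the required kind. Any such solution satisfies $a<v<b$ in $D$.

Let $v$ and $\tilde v$ be two such solutions. For $0<t<2r$ put $D_t:=D\cap(D-te_2)$. Neither $\overline{D_t}$ nor $\overline{D_t}+te_2$ contains a tip. If $x\in\partial D_t$, then $x\in\partial^-D$ or $x+te_2\in\partial^+D$. In either case

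$$v(x)<\tilde v(x+te_2).$$

For $t$ near $2r$ this inequality holds throughout $\overline{D_t}$, by continuity. If it failed for some $t$, then at the largest such $t$ we would have distinct ordered solutions touching in the interior. So it holds for all $t\in(0,2r)$.

Letting $t\downarrow0$ and exchanging $v$ and $\tilde v$ gives uniqueness. Taking $\tilde v=v$ gives $v_{x_2}\ge0$. Since $F$ is autonomous, $v_{x_2}$ solves the linearized equation, and so it is positive by the strong maximum principle. Continuity in $O$ follows from the local estimates and uniqueness. $\square$

The next lemma is a form of Radó's argument.

**LEMMA 2.4.** *Let $Q$ be an open rectangle, and let $Z\in C(\overline Q)\cap C^\infty(Q)$ satisfy $\operatorname{div}(M\nabla Z)=0$, where $M$ is smooth, symmetric and positive definite in $Q$. Suppose that the sets $\partial Q\cap\{Z>0\}$ and $\partial Q\cap\{Z<0\}$ are nonempty and connected. Then $Z$ and $\nabla Z$ do not vanish together at any point of $Q$.*

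**PROOF.** By the strong maximum principle, each component of $\{Z>0\}$ in $\overline Q$ meets $\partial Q$. So $\{Z>0\}$ is connected, and likewise $\{Z<0\}$.

Suppose that $Z$ and $\nabla Z$ vanish at $z\in Q$. By the theorem of Hartman and Wintner [19], after a linear change of variables $Z$ has at $z$ a leading term which is a nonzero homogeneous harmonic polynomial of degree at least two. Hence there are four short segments issuing from $z$ on which $Z$ has, in cyclic order, the signs $+,-,+,-$. Join the two positive segments within $\{Z>0\}$. This produces a Jordan curve in $\{Z>0\}\cup\{z\}$ which separates the two negative segments, contradicting the connectedness of $\{Z<0\}$. $\square$

Define the momentum and the energy by

$$P=(P_1,P_2):=F_\xi(\tau,\xi),\qquad E:=\xi\cdot F_\xi(\tau,\xi)-F(\tau,\xi).$$

By convexity,

$$P\cdot\zeta-E\le F(\tau,\zeta)\quad\text{for all }\zeta,\text{ with equality at }\zeta=\xi.\tag{2.5}$$

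Along the solution $v$ of Lemma 2.3, multiplication of (2.4) by $v_{x_2}$ gives the conservation law

$$\partial_1(P_1v_{x_2})+\partial_2(E-P_1v_{x_1})=0 .$$

Hence there is a smooth function $\psi$ on $D^*$ with $d\psi=E\,dx_1-P_1\,dv$.

The map $x\mapsto(x_1,v(x))$ is a homeomorphism of $D^*$ onto $(-r,r)\times[a,b]$, and a diffeomorphism on $D$. We use it to regard $P$, $E$ and $\psi$ as functions of $(x_1,\tau)$. Then

$$\psi_{x_1}=E,\qquad\psi_\tau=-P_1,\tag{2.6}$$

and the first identity also holds along the edges $\tau=a$ and $\tau=b$.

The following estimate is the central step. It involves neither $\lambda$ nor $\Lambda$.

**PROPOSITION 2.2.** *Let $0<d\le r$ and $\rho\ge8(b-a)/d$, and put $k:=\max\{F(\tau,\zeta):\tau\in R,\ |\zeta|\le\rho\}$. At every point of $D$ with $|x_1|\le r-d$, the solution $v$ satisfies*

$$-k\le E\le11k,\qquad|P|\le12k/\rho .$$

**PROOF.** Maximizing over $|\zeta|\le\rho$ in (2.5) gives, at every $(\tau,\xi)$,

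$$\rho|P|\le E+k.\tag{2.7}$$

So only the upper bound for $E$ needs proof.

We first describe the plane wave solutions. For a unit vector $\nu$, the function $s\mapsto E(\tau,s\nu)$ is nonpositive at $s=0$ and has derivative at least $\lambda s$ for $s\ge0$. Given $K>0$, it therefore equals $K$ at a unique $s(\tau)>0$. This is smooth in $\tau$ and constant for $\tau$ near $\pm\infty$. Any solution of $\Phi'=s(\Phi)$ is an increasing diffeomorphism of $R$. The function $\Phi(x\cdot\nu)$ solves (2.4), since its energy is constant and $\Phi'\ne0$.

*Step 1. We have $E\le k$ at the points of $\partial D$ with $|x_1|\le r-d/2$.*

Let $r\nu\in\partial^+D$ be such a point. Take the plane wave of direction $\nu$ and energy $k$ for which $\Phi(r)=b$. Since $F\ge0$, (2.7) gives $k\le s|P|\le2ks/\rho$. So $\Phi'\ge\rho/2$.

On the closed lower semicircle we have $x\cdot\nu\le r-d/2$, and hence $\Phi(x\cdot\nu)\le b-\rho d/4<a$. Thus for every $t>0$ we have $\Phi(x\cdot\nu-t)<v$ near $\partial D$, and for large $t$ this holds throughout $D$. Interior contact is impossible, so decreasing $t$ to zero gives $\Phi(x\cdot\nu)\le v\le b$.

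All three functions agree at $r\nu$. It follows that $\nabla v(r\nu)=s\nu$ with $0\le s\le\Phi'(r)$, whence $E\le k$ there. The lower semicircle is treated in the same way.

*Step 2. A bound for the oscillation of $\psi$.*

Fix $(\bar x_1,\bar\tau)$ with $|\bar x_1|\le r-d$ and $a<\bar\tau<b$. Put

$$Q:=(\bar x_1-d/4,\ \bar x_1+d/4)\times(a,b),\qquad\hat\psi:=\psi+kx_1 .$$

By (2.6) and (2.7), $\rho|\hat\psi_\tau|\le\hat\psi_{x_1}$. Since $(b-a)/\rho\le d/8$, the function $\hat\psi$ is nondecreasing along every segment in $(-r,r)\times[a,b]$ on which $x_1$ increases by $d/8$. Hence, in $\overline Q$,

$$\hat\psi(x_1-d/8,b)\le\hat\psi(x_1,\tau)\le\hat\psi(x_1+d/8,b).$$

By Step 1, $0\le\hat\psi_{x_1}\le2k$ on the relevant part of the edge $\tau=b$, which has length $3d/4$. Therefore

$$\operatorname{osc}_{\overline Q}\hat\psi\le3kd/2.\tag{2.8}$$

*Step 3. Comparison with the tangent plane wave.*

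Suppose that $K:=E(\bar x_1,\bar\tau)>11k$. Let $\nu$ be the direction of $\nabla v$ at the corresponding point of $D$, so that $\nu_2>0$. Let $s(\tau)$ belong to the plane wave of direction $\nu$ and energy $K$, and put $P^0(\tau):=F_\xi(\tau,s(\tau)\nu)$. Define

$$Z(x_1,\tau):=\hat\psi(x_1,\tau)-\hat\psi(\bar x_1,\bar\tau)-(K+k)(x_1-\bar x_1)+\int_{\bar\tau}^\tau P_1^0(t)\,dt .$$

Then $Z_{x_1}=E-K$ and $Z_\tau=P^0_1-P_1$. So $Z$ and $\nabla Z$ vanish at $(\bar x_1,\bar\tau)$.

By (2.7), the last integral is at most $(K+k)d/8$ in absolute value. Since $(K+k)d/8>3kd/2$, (2.8) shows that $Z>0$ on the left side of $Q$ and $Z<0$ on the right side. By Step 1, $Z$ is strictly decreasing along the top and the bottom. Thus the boundary hypothesis of Lemma 2.4 holds. It remains to find an equation for $Z$.

For $\beta>0$ put

$$\tilde F(\tau,\alpha,\beta):=\beta F\big(\tau,(-\alpha/\beta,\,1/\beta)\big).$$

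The gradient $\tilde F'$ with respect to $(\alpha,\beta)$ is $(-P_1,-E)$. The Hessian is $\beta Y^TF_{\xi\xi}Y$, where $Y$ is the invertible Jacobian matrix of $(\alpha,\beta)\mapsto(-\alpha/\beta,1/\beta)$. So it is positive definite.

Write the level curves of $v$ as $x_2=w(x_1,\tau)$, and those of the plane wave as $x_2=w^0(x_1,\tau)$. Then $\nabla v=(-w_{x_1},1)/w_\tau$, and likewise for the plane wave. Consequently

$$(Z_\tau,-Z_{x_1})=\tilde F'(\tau,\nabla w)-\tilde F'(\tau,\nabla w^0)=M\,\nabla(w-w^0),$$

where $M$ is the mean of the Hessian of $\tilde F$ along the segment from $\nabla w^0$ to $\nabla w$. This matrix is smooth, symmetric and positive definite in $Q$. The field $M^{-1}(Z_\tau,-Z_{x_1})$ is a gradient, and the vanishing of its curl reads

$$\operatorname{div}\big((\det M)^{-1}M\nabla Z\big)=0 .$$

This contradicts Lemma 2.4. $\square$

We shall also need the invariant integral attached to $v$. Put

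$$X(x_1,\tau):=\Big(-\psi(x_1,\tau),\ \int_{a_0}^\tau P_2(x_1,t)\,dt\Big),$$

so that $X_\tau=P$. Let $w$ be a Sobolev function on an open subset of the strip $|x_1|<r$, with values locally in a compact subinterval of $(a,b)$. By (2.6) and (2.5),

$$H[w]:=P(x_1,w)\cdot\nabla w-E(x_1,w)=\operatorname{div}\big(X(x_1,w)\big),\qquad H[w]\le F[w].\tag{2.9}$$

Equality holds when $w$ is a vertical translate $v(\cdot+te_2)$.

### 2.5. Completion of the proof

Put $A:=\Theta(\sigma)$. The numbers $s\ge0$ such that $\theta(s)\le128A(1+s/\sigma)$ form an interval $[0,s_*]$, with $0<s_*<\infty$. Suppose, contrary to (2.1), that $|\nabla u(x_0)|>s_*$.

Let $r=R/2$. For each unit vector $e$, apply Lemma 2.3 to $L_j$ in the positively oriented orthonormal frame whose second vector is $e$. On the diameter parallel to $e$, the solution takes the value $u(x_0)$ at exactly one point. Translate it so that this point is $x_0$. We obtain a solution $v_{j,e}$ on a disc $D_{j,e}\subset B_R(x_0)$. Let $H_{j,e}$ be the corresponding expression (2.9). Below, $x_1$ denotes the coordinate perpendicular to $e$, measured from $x_0$.

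Outside the disc, extend $v_{j,e}$ by the constants $b$ and $a$ on the two sides of the line through the tips. It is then defined on the plane with two closed rays removed. By Lemma 2.3, $v_{j,e}(x)$ is jointly continuous in $(e,x)$ on its domain, which is open.

Apply Proposition 2.2 with $d=r/2$ and $\rho=\sigma/2$. This is allowed by the choice of $\sigma$. For large $j$ we have $k\le5A$ by Proposition 2.1(a). So, for every $e$,

$$-E\le5A,\qquad|P|\le120A/\sigma\qquad\text{where }|x_1|\le r/2.\tag{2.10}$$

At such a point put $s=\min(|\nabla v_{j,e}|,s_*+1)$. By Proposition 2.1(a) and the convexity of $L_j$ along the ray through $\nabla v_{j,e}$, for large $j$ we have

$$\theta(s)\le L_j(v_{j,e},0)+|P|s\le5A+120As/\sigma .$$

Hence

$$|\nabla v_{j,e}|\le s_*\qquad\text{where }|x_1|\le r/2.\tag{2.11}$$

The same reasoning applies to any $d\in(0,r]$. It shows that $P$, $E$ and $\nabla v_{j,e}$ are bounded where $|x_1|\le r-d$, uniformly in $e$ and in all large $j$.

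Put $\delta:=\min\{r/2,\ (b_0-a_0)/(2s_*)\}$. The boundary values $a$ and $b$ differ from $u(x_0)$ by at least $(b_0-a_0)/2$. So (2.11) implies $B_\delta(x_0)\subset D_{j,e}$.

The set $S:=\{|\nabla u|>s_*\}$ has density one at $x_0$. Since $u$ is differentiable there, each of the two inequalities

$$\pm(u(x)-u(x_0))>s_*|x-x_0|\tag{2.12}$$

holds in a small sector with vertex $x_0$. We may therefore fix points $x^\pm\in B_\delta(x_0)\setminus N$ which are density points of $S$ and satisfy (2.12) with the respective signs.

Outside $B_R(x_0)$, redefine $u_*:=a_0$ and $u^*:=b_0$. This preserves their semicontinuity. Set

$$G^+_{j,e}:=\{u_*>v_{j,e}\},\qquad G^-_{j,e}:=\{u^*<v_{j,e}\}.$$

These sets are open and disjoint. By (2.11) and (2.12), $x^\pm\in G^\pm_{j,e}$. The point $x_0\mp Re$ is outside the closed disc, and it lies in an unbounded component of $G^\pm_{j,e}$.

**LEMMA 2.5.** *For all sufficiently large $j$, for every $e$, and for both signs, the points $x^\pm$ and $x_0\mp Re$ lie in the same component of $G^\pm_{j,e}$.*

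**PROOF.** The two signs are treated alike. Suppose that the assertion fails for the upper sign along a sequence $j\to\infty$, with directions $e_j$. Write $v_j$ and $H_j$ for $v_{j,e_j}$ and $H_{j,e_j}$.

Passing to a subsequence, we may suppose that $e_j\to e$ and that the discs converge to a disc $D\subset B_R(x_0)$. By the uniform gradient bounds, we may also suppose that $v_j\to v$ locally uniformly outside the two limiting rays. The limit $v$ is locally Lipschitz, is nondecreasing in the direction $e$, and equals $a$ or $b$ outside $D$. Moreover $u_*(x^+)>v(x^+)$.

Let $V$ be the component of $\{u_*>v\}$ containing $x^+$. It does not contain $x_0-Re$. Otherwise a neighbourhood of a path from $x^+$ to that point would lie in $G^+_{j,e_j}$ for large $j$. Now the set $\{v<a_0\}$ is connected, by monotonicity. It contains $x_0-Re$ and is contained in $\{u_*>v\}$. Hence it does not meet $V$. We conclude that $a_0\le v<b_0$ on $V$, so that $V\subset D$.

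A small translation detaches this component from the tips. For $t>0$ put

$$w:=v(\cdot+te),\qquad w_j:=v_j(\cdot+te_j),\qquad U:=\{x\in V:u_*(x)>w(x)\}.$$

Fix $t$ so small that the open set $U$ contains $x^+$. On $U$ we have $a_0\le v\le w\le b_0$, and so $U\subset D\cap(D-te)$. The closure of this intersection contains no tip of either disc. The same inequalities therefore hold on $\overline U$. It follows that $\overline U$ is a compact subset of $D\cap(D-te)$. On a neighbourhood of $\overline U$, the functions $w_j$ have a common Lipschitz constant and converge uniformly to $w$.

We claim that $u=w$ on $\partial U\setminus N$. At such a point $x$ we have $u(x)\ge w(x)\ge v(x)$ by continuity. If $u(x)>w(x)$, then $x$ belongs to both $\{u_*>v\}$ and $\overline V$. It then belongs to $V$, and so to $U$, which is impossible.

Almost every line parallel to a coordinate axis avoids $N$, and $u$ is locally absolutely continuous on it. On such a line, $u-w$ vanishes at the endpoints of the intervals cut out by $U$. Thus $\varphi:=(u-w)1_U$ is a compactly supported function in $W^{1,1}$, with gradient $(\nabla u-\nabla w)1_U$.

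Compare $u$ with the functions $u-\varphi+\varphi'$, where $\varphi'\in W_0^{1,1}(U)$. Minimality and Lemma 2.2(a) give

$$\int_UL[u]\,dx\le\mu(w;U)\le\int_Uf[w]\,dx .$$

By Proposition 2.1(c) and the case of equality in (2.9),

$$\int_U(L[u]+c)\,dx\le\liminf_j\int_UL_j[w_j]\,dx=\liminf_j\int_UH_j[w_j]\,dx.\tag{2.13}$$

The functions $H_j[w_j]-H_j[w]$ are uniformly bounded near $\overline U$. By (2.9) they are the divergences of fields which tend uniformly to zero, because $X_\tau=P$ is uniformly bounded there. So they tend to zero weak* in $L^\infty(U)$. Also

$$\int_UH_j[w]\,dx=\int_UH_j[u]\,dx,$$

since $X(x_1,u)-X(x_1,u-\varphi)$ is a compactly supported Sobolev field. Thus (2.13) becomes

$$\int_U(L[u]+c)\,dx\le\liminf_j\int_UH_j[u]\,dx.\tag{2.14}$$

On the other hand, $|H_j[u]|\le C(1+|\nabla u|)$ on $U$. By (2.9) and Proposition 2.1(b),

$$\limsup_jH_j[u]\le L[u]+c\quad\text{a.e. in }U.$$

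The set $U\cap S\cap B_\delta(x_0)$ has positive measure, by the choice of $x^+$. On it, (2.10) and the definition of $s_*$ give

$$H_j[u]\le5A+120A|\nabla u|/\sigma\le\theta(|\nabla u|)-A\le L[u]-A .$$

Fatou's lemma now contradicts (2.14). $\square$

Fix $j$ as in Lemma 2.5, and let $C^\pm_e$ be the component of $G^\pm_{j,e}$ containing $x^\pm$. These two sets are open, connected, unbounded and disjoint. A closed curve in either one therefore has winding number zero about every point of the other. Every loop in $C^+_e\times C^-_e$ is homotopic to a loop in the first factor followed by a loop in the second. Consequently

$$(y^+,y^-)\mapsto\arg(y^--y^+)$$

has a continuous real branch on $C_e^+\times C_e^-$.

Normalize this branch by giving it a fixed value at $(x^+,x^-)$, independent of $e$. Let $\vartheta(e)$ be its value at $(x_0-Re,\ x_0+Re)$. Then $\vartheta(e)$ is an argument of $e$.

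The number $\vartheta(e)$ can be computed along any two paths in $C^\pm_e$ joining $x^\pm$ to $x_0\mp Re$. For $e'$ near $e$, the same paths lie in $C^\pm_{e'}$. They can be completed there by short arcs of the circle $|x-x_0|=R$. Hence $\vartheta(e')-\vartheta(e)$ is the small angle from $e$ to $e'$.

Thus $\vartheta$ is a continuous branch of the argument on the whole unit circle, which is impossible. This proves (2.1), and the theorem. $\square$

## 3. Examples which delimit the theorem

### 3.1. Triple integrals

The following is a special case of the example in [22, §6]. Let

$$L(\xi)=\tfrac23(\xi_1^2+\xi_2^2)^{3/4}+\tfrac19|\xi_3|^9 .$$

This convex Lagrangian satisfies (H1)–(H3) with $R^3$ in place of $R^2$. Let $c_1>0$ satisfy $(c_1/5)^{1/2}=4(6c_1/5)^8$. Then

$$u(x)=c_1\,x_3^{6/5}(x_1^2+x_2^2)^{-1/10}$$

is a local minimizer in the half-space $x_3>0$, and it is unbounded near every point of the positive $x_3$-axis. Adding the squares of further gradient components to $L$ gives examples in all dimensions $n\ge3$. We make no assertion here about bounded minimizers in those dimensions.

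### 3.2. Dependence on $x$

Davie [12] constructed smooth superlinear Lagrangians $L_1(t,\tau,\xi_1)$, with positive second derivative in $\xi_1$, having a minimizer $y(t)$ whose derivative is infinite on any prescribed closed null set. By Fubini's theorem, $u(x)=y(x_1)$ is a local minimizer for $L_1(x_1,\tau,\xi_1)+\xi_2^2$. So autonomy cannot be omitted from Corollary 1, even when $L$ is smooth.

### 3.3. Several unknown functions

For $2\times2$ matrices $\xi$, let $L(\xi)=\max\{|\xi|^2,\ 3\det\xi\}$, where $|\cdot|$ is the Euclidean norm. This Lagrangian has quadratic growth. The map $u(x)=|x|^{-1/2}x$ satisfies

$$|\nabla u|^2=\frac5{4|x|},\qquad3\det\nabla u=\frac3{2|x|}.$$

Thus $L$ majorizes the null Lagrangian $3\det\xi$ and agrees with it along $u$. Hence $u$ is a local minimizer, but it is not Lipschitz near the origin. In contrast with the theorem of [11] for single integrals, Theorem 2.1 therefore does not extend to vector-valued unknowns.

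### 3.4. The growth rates

If $L(\xi)=|\xi|$, every nondecreasing absolutely continuous function of $x_1$ is a local minimizer. So linear growth is not enough in (H3).

Finally we show that the exponent in Corollary 3 cannot be lowered. When $p=q$, affine functions show this. For $1<p<q$ and large $\sigma$, let

$$L(\xi)=\max\{|\xi|^p,\ \sigma^{q-1}(\xi_1-\sigma)\},\qquad s=(\sigma^{q-1}/2)^{1/(p-1)} .$$

Then $|\xi|^p\le L\le1+|\xi|^q$, and $L$ agrees with its affine minorant $\sigma^{q-1}(\xi_1-\sigma)$ at both $(2\sigma,0)$ and $(s,0)$. Let $u$ be a function of $x_1$ whose slope is $s$ for $|x_1|<\sigma/s$ and $2\sigma$ elsewhere. It is a local minimizer, and its oscillation on the unit disc is at most $6\sigma$. Its gradient near the origin has length $s$, a constant multiple of $\sigma^{(q-1)/(p-1)}$.

## REFERENCES

1. G. Alberti, L. Ambrosio and X. Cabré, *On a long-standing conjecture of E. De Giorgi: symmetry in 3D for general nonlinearities and a local minimality property*, Acta Appl. Math. **65** (2001), 9–33.
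2. H. W. Alt, L. A. Caffarelli and A. Friedman, *Variational problems with two phases and their free boundaries*, Trans. Amer. Math. Soc. **282** (1984), 431–461.
3. L. Ambrosio, O. Ascenzi and G. Buttazzo, *Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands*, J. Math. Anal. Appl. **142** (1989), 301–316.
4. J. M. Ball and V. J. Mizel, *One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation*, Arch. Rational Mech. Anal. **90** (1985), 325–388.
5. H. Berestycki and L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat. **22** (1991), 1–37.
6. G. Bouchitté, I. Fonseca and L. Mascarenhas, *A global method for relaxation*, Arch. Rational Mech. Anal. **145** (1998), 51–98.
7. L. Caffarelli, D. De Silva and O. Savin, *Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D*, Arch. Ration. Mech. Anal. **228** (2018), 477–493.
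8. F. Clarke, *Continuity of solutions to a basic problem in the calculus of variations*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **4** (2005), 511–530.
9. F. H. Clarke and R. B. Vinter, *Regularity properties of solutions to the basic problem in the calculus of variations*, Trans. Amer. Math. Soc. **289** (1985), 73–98.
10. M. Colombo, S. Kim and H. Shahgholian, *A transmission problem with $(p,q)$-Laplacian*, Comm. Partial Differential Equations **48** (2023), 315–349.
11. G. Dal Maso and H. Frankowska, *Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois–Reymond necessary conditions, and Hamilton–Jacobi equations*, Appl. Math. Optim. **48** (2003), 39–66.
12. A. M. Davie, *Singular minimisers in the calculus of variations in one dimension*, Arch. Rational Mech. Anal. **101** (1988), 161–177.
13. E. De Giorgi, G. Buttazzo and G. Dal Maso, *On the lower semicontinuity of certain integral functionals*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) **74** (1983), 274–282.
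14. S. Dipierro and A. L. Karakhanyan, *Stratification of free boundary points for a two-phase variational problem*, Adv. Math. **328** (2018), 40–81.
15. M. Eleuteri, S. Perrotta and G. Treu, *Local Lipschitz continuity for energy integrals under unified general growth of fast and slow type*, arXiv:2607.29425.
16. L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.
17. R. Finn and R. Osserman, *On the Gauss curvature of non-parametric minimal surfaces*, J. Analyse Math. **12** (1964), 351–364.
18. M. Giaquinta and E. Giusti, *On the regularity of the minima of variational integrals*, Acta Math. **148** (1982), 31–46.
19. P. Hartman and A. Wintner, *On the local behavior of solutions of non-parabolic partial differential equations*, Amer. J. Math. **75** (1953), 449–476.
20. T. Iwaniec, L. V. Kovalev and J. Onninen, *Lipschitz regularity for inner-variational equations*, Duke Math. J. **162** (2013), 643–672.
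21. O. A. Ladyzhenskaya and N. N. Ural'tseva, *Linear and quasilinear elliptic equations*, Academic Press, New York, 1968.
22. P. Marcellini, *Regularity and existence of solutions of elliptic equations with $p,q$-growth conditions*, J. Differential Equations **90** (1991), 1–30.
23. T. Radó, *On the problem of Plateau*, Springer, Berlin, 1933.
24. M. Schäffner, *Lipschitz bounds for nonuniformly elliptic integral functionals in the plane*, Proc. Amer. Math. Soc. **152** (2024).
25. J. Serrin and D. E. Varberg, *A general chain rule for derivatives and the change of variables formula for the Lebesgue integral*, Amer. Math. Monthly **76** (1969), 514–520.
26. *Regularity for free transmission problems with arbitrary phase exponents*, preprint, arXiv:2612.42227.
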